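\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Np}{\mathrm{Np}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\su}{\succcurlyeq}
\newcommand{\pr}{\preccurlyeq}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cg}[2]{\{#1\mid #2\}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\emptyset}{\varnothing}

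\begin{document}

\begin{center}
\uppercase{\bf Maximal absolute universes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An absolute mis\`ere universe is \emph{weak} if it compares games exactly as full mis\`ere play does. We study how far an absolute universe can be enlarged before it becomes weak. We prove that every non-weak absolute universe that is not all-small (in particular, every one that contains the game $\bs 1$) extends to a maximal non-weak absolute universe, without losing any inequality between its games. For a dead-ending universe other than the dicots, this extension is unique and explicit, and it has no new game values; for the dicots it does not exist. Continuum many maximal non-weak universes contain all dead-ending games. In contrast, an absolute universe that contains the single form $\cg{\emptyset}{\bs 0,\bs 1}$ either is weak or has exactly the values and the order of the blocking universe. Hence no game value can be added to the blocking universe without making it weak.
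\end{abstract}

\section{Introduction}

Absolute combinatorial game theory \cite{LNSabs} gives one comparison theorem for all parental universes of games. Larsson, Nowakowski and Santos \cite{LNS} proved that mis\`ere play has infinitely many such universes, both below and above the dead-ending universe. This paper concerns the top of that hierarchy.

Modulo a universe $\U$, we have $G\su H$ if Left does at least as well in $G+X$ as in $H+X$, for all $X\in\U$. The purpose of restricting $X$ is to gain inequalities that fail in the full space $\Omega$. A larger universe covers more rulesets, but it may have fewer inequalities. If it has none beyond those of $\Omega$, it is called \emph{weak} \cite{DY}. So one looks for non-weak universes that are as large as possible.

This search has gone from the dicots $\D$, studied by Dorbec et al.\ \cite{DRSS}, to the dead-ending universe $\E$ of Milley and Renault \cite{MR,LMNRS}, and on to the blocking universe $\B$, studied by Davies, Milley and others \cite{DM,DMM,HMM}. Siegel \cite{Siegel} proved that uncountably many comparison relations occur between $\D$ and $\E$, and he raised the question of what happens outside $\E$. Davies and Yadav \cite{DY} proved that every universe containing $\cg{\emptyset}{\bs 2}$ is weak. In particular, the infinitely many universes between $\E$ and $\Omega$ constructed in \cite{LNS} all have the same comparison relation. Can the sequence $\D\subset\E\subset\B$ be continued? Are there maximal non-weak universes at all? Zorn's lemma does not settle the second question directly, because the inequalities may disappear one at a time along an increasing chain.

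We answer both questions. The main tool is the \emph{completion} $\U^+$ of a universe $\U$, an extension that preserves all inequalities of $\U$. Call $\U$ \emph{all-small} if each of its ends equals zero in normal play; no universe containing $\bs 1$ is all-small. If $\U$ is not all-small, we prove that an extension of $\U^+$ which loses a single inequality of $\U$ is already weak (Theorem~\ref{thm:main}). It follows that every non-weak universe that is not all-small lies in a maximal non-weak universe in which all its inequalities still hold (Theorem~\ref{thm:max}).

For a dead-ending universe other than $\D$, this maximal universe is $\U^+$ itself (Theorem~\ref{thm:dead}), while both general theorems fail for $\D$ (Theorem~\ref{thm:dicot}). The blocking universe is final in a stronger sense: every extension of it with a new game value is weak (Theorem~\ref{thm:block}). It is not the only place where the hierarchy stops, since there are continuum many maximal non-weak universes above $\E$ (Theorem~\ref{thm:many}).

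Section~\ref{sec:term} fixes the terminology, and Section~\ref{sec:comp} constructs the completion. The two general theorems are proved in Section~\ref{sec:max}. Section~\ref{sec:classic} applies them to the classic universes: the dead-ending ones in Section~\ref{sec:dead}, the blocking universe in Section~\ref{sec:block}, and those between $\E$ and $\B$ in Section~\ref{sec:many}.

\section{Some absolute terminology}\label{sec:term}

All game forms are short, and $\Omega$ is the set of all forms. We write $G^\cL$ and $G^\cR$ for the sets of options of $G$, and $G^L$ and $G^R$ for typical options. An operation applied to a set acts on its elements. The \emph{followers} of $G$ are the forms reachable from $G$, including $G$. The \emph{birthday} $b(G)$ is the height of the game tree; there are finitely many forms of each birthday. A \emph{Left end} is a form without Left options (a Left-atomic form in \cite{LNS}), and similarly for Right.

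The conjugate of $G$ is written $-G$, although it need not be an inverse, and $n\cdot G$ is the sum of $n$ copies of $G$. As usual, $\bs 0=\cg{\emptyset}{\emptyset}$, $\bs 1=\cg{\bs 0}{\emptyset}$, $\bs n=n\cdot\bs 1$, $*=\cg{\bs 0}{\bs 0}$ and $*2=\cg{\bs 0,*}{\bs 0,*}$.

Play is mis\`ere unless we say otherwise: a player who cannot move wins. The outcome of $G$ is $o(G)$, and outcomes are ordered by Left's preference. The normal-play order is written $\su_\Np$. We use three standard facts \cite{Book}.
\begin{itemize}
\item In normal play, a Left end equals a non-positive integer.
\item If $b(H)\le h$, then $H\pr_\Np\bs h$.
\item Every form $G$ has an \emph{adjoint} $G^\circ$, a dicot such that the second player wins $G+G^\circ$.
\end{itemize}

\subsection{Universes and their order}

In this paper, \emph{universe} means absolute mis\`ere universe. This is a set $\U\subseteq\Omega$ that contains $\bs 0$, is closed under sums, conjugates and options, and is \emph{parental}: $\cg{\mathcal G}{\mathcal H}\in\U$ for all finite non-empty $\mathcal G,\mathcal H\subset\U$. Every universe contains the universe $\D$ of dicots, the forms with no non-zero end as a follower. The smallest universe containing a set $S$ is its closure $\overline S$.

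\begin{observation}\label{obs:ends}
If $S$ is closed under options and conjugates, then every Left end of $\overline S$ is a sum of Left ends of $S$. Indeed, consider the forms whose Left-end followers are such sums, and whose Right-end followers are conjugates of such sums. They make up a universe containing $S$.
\end{observation}

A Left end is \emph{dead} if all its followers are Left ends. A Left end $X$ is \emph{blocked} if every $X^R$ is a blocked Left end or has a Left option that is a blocked Left end. Right ends are treated symmetrically. The universe $\E$ consists of the forms in which all ends are dead, and the universe $\B\supset\E$ of those in which all ends are blocked. A universe is \emph{dead-ending} if it is contained in $\E$.

For arbitrary $G,H\in\Omega$, write $G\su_\U H$ if $o(G+X)\ge o(H+X)$ for all $X\in\U$, and write $G=_\U H$ if also $H\su_\U G$. Following \cite{Siegel}, $G$ is \emph{Left $\U$-strong} if Left wins $G+X$ playing first, for every Left end $X\in\U$. Right $\U$-strong forms are defined symmetrically. Left ends are always Left $\U$-strong.

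The next result is due to Larsson, Nowakowski and Santos \cite{LNSabs}. The version for forms outside $\U$ is contained in \cite[Theorem 5.5]{Siegel}.

\begin{theorem}[Basic Order]\label{thm:basic}
Let $\U$ be a universe and let $G,H\in\Omega$. Then $G\su_\U H$ if and only if the following conditions hold.

\smallskip\noindent Proviso:
\begin{enumerate}[]
\item if $H$ is a Left end, then $G$ is Left $\U$-strong;
\item if $G$ is a Right end, then $H$ is Right $\U$-strong.
\end{enumerate}
Maintenance:
\begin{enumerate}[]
\item for each $G^R$, some $H^R$ has $G^R\su_\U H^R$ or some $G^{RL}$ has $G^{RL}\su_\U H$;
\item for each $H^L$, some $G^L$ has $G^L\su_\U H^L$ or some $H^{LR}$ has $G\su_\U H^{LR}$.
\end{enumerate}
\end{theorem}

\subsection{Weak universes and conservative extensions}

\begin{definition}[Weak, Maximal, All-small]
A universe $\U$ is \emph{weak} if $\su_\U$ and $\su_\Omega$ are the same relation on $\Omega$. It is \emph{maximal} if it is not weak, but every universe that strictly contains it is weak. It is \emph{all-small} if each of its ends equals $\bs 0$ in normal play.
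\end{definition}

If $\U$ is not all-small then, by taking conjugates and sums, it contains Left ends of arbitrarily negative normal-play value.

\begin{definition}[Extensions]
An \emph{extension} of $\U$ is a universe $\V\supseteq\U$. It is \emph{conservative} if $\su_\V$ and $\su_\U$ agree on $\U$. As in \cite{LNS}, we write $\U\simeq\V$ if every form of $\V$ is equal modulo $\V$ to a form of $\U$, and otherwise we call the extension \emph{proper}.
\end{definition}

Part (a) of the next lemma is from \cite{DY}.

\begin{lemma}\label{lem:crit}
\begin{enumerate}[(a)]
\item A universe $\U$ is weak if and only if every Left $\U$-strong form is a Left end.
\item An extension $\V$ of $\U$ is conservative if and only if every Left $\U$-strong form in $\U$ is Left $\V$-strong.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ have a Left option. By Theorem~\ref{thm:basic}, in any universe, $\cg{K^\cL}{*}\su\bs 0$ if and only if $K$ is Left strong. Moreover, $K$ is not Left $\Omega$-strong, since Left loses $K+\cg{\emptyset}{(K^\cL)^\circ}$ playing first. So both conditions are necessary. Conversely, each condition implies its mirror image for Right, by conjugation. Then Theorem~\ref{thm:basic} gives the same recursion for the two relations concerned.
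\end{proof}

In \emph{passing play}, Right may pass instead of moving, and Left may not. As before, a player who has no move on their turn wins. Call $G$ \emph{firm} if Left, playing first, wins $G$ in passing play. The following lemma is known in essence \cite{DM,DMM}; we include the short proof.

\begin{lemma}\label{lem:firm}
Every firm form is Left $\B$-strong. If $\bs 1\in\U\subseteq\B$, then $\bs 1-\bs 1$ is Left $\U$-strong, $\bs 1-\bs 1=_\U\bs 0$, and $\U$ is not weak.
\end{lemma}

\begin{proof}
Let $G$ be firm and let $X$ be a blocked Left end. In $G+X$, Left follows her strategy for $G$. If Right moves the second component to a blocked Left end, she regards this as a pass. After any other move in that component, she restores a blocked Left end. The first component is never a Right end on Right's turn, and eventually both components are Left ends on her turn.

The form $\bs 1-\bs 1=\cg{-\bs 1}{\bs 1}$ is firm and is not a Left end. Theorem~\ref{thm:basic} gives $\bs 1-\bs 1\su_\U\bs 0$, and conjugation gives the reverse inequality.
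\end{proof}

\section{Completion of a universe}\label{sec:comp}

\begin{problem}
Which forms can be adjoined to a universe without disturbing its order?
\end{problem}

It is natural to try the Left ends that are no better for Right than those he already has. For dead ends, this is Siegel's upward closure \cite[Section 4]{Siegel}. We admit arbitrary ends, which is essential for Section~\ref{sec:max}.

\begin{definition}[Completion]
The \emph{completion} $\U^+$ of a universe $\U$ is the set of forms $G$ such that, for every follower $X$ of $G$,
\begin{enumerate}[]
\item if $X$ is a Left end, then $X\su_\U Y$ for some Left end $Y\in\U$;
\item if $X$ is a Right end, then $X\pr_\U Y$ for some Right end $Y\in\U$.
\end{enumerate}
\end{definition}

The set $\U^+$ contains $\U$, is parental, and is closed under options and conjugates. Closure under sums needs proof, because $\su_\U$ does not in general respect the addition of forms outside $\U$. We first isolate what the usual proof of sufficiency in Theorem~\ref{thm:basic} requires.

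\begin{lemma}\label{lem:transfer}
Let $G\su_\U H$ and $T\in\Omega$. Suppose that, for all followers $G',H',T'$ of $G,H,T$ respectively,
\begin{enumerate}[(i)]
\item if $G'$ is Left $\U$-strong and $T'$ is a Left end, then Left wins $G'+T'$ playing first;
\item if $H'$ is Right $\U$-strong and $T'$ is a Right end, then Right wins $H'+T'$ playing first.
\end{enumerate}
Then $o(G+T)\ge o(H+T)$.
\end{lemma}

\begin{proof}
We use induction on $b(G)+b(H)+b(T)$. Suppose that Left wins $H+T$ playing first; we show that she wins $G+T$ playing first. If $H+T$ is a Left end, use the Proviso and (i). If she wins by moving to $H+T^L$, then $G+T^L$ is a winning move, by induction. If she wins by moving to $H^L+T$, use Maintenance. Either some $G^L\su_\U H^L$, and $G^L+T$ is a winning move, or $G\su_\U H^{LR}$ for some $H^{LR}$. In the latter case she wins $H^{LR}+T$ playing first, and hence also $G+T$. Symmetrically, if Right wins $G+T$ playing first, then he wins $H+T$ playing first.
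\end{proof}

\begin{theorem}[Completion]\label{thm:comp}
Let $\U$ be a universe. Then $\U^+$ is a universe, and $\su_{\U^+}$ agrees with $\su_\U$ on $\U^+$. In particular, $\U^+$ is a conservative extension of $\U$. If $\bs 1\in\U$ and $\bs 1-\bs 1=_\U\bs 0$, then $\U\simeq\U^+$.
\end{theorem}

\begin{proof}
We claim that if $G,X_1,\ldots,X_k\in\U^+$, where $G$ is Left $\U$-strong and the $X_i$ are Left ends, then Left wins $G+X_1+\cdots+X_k$ playing first. We use induction, first on the number of entries of the list $(G,X_1,\ldots,X_k)$ that lie outside $\U$, and then on the sum of their birthdays. By conjugation, the induction hypothesis includes the mirror statement for Right.

The claim is clear if $G$ is a Left end or if all $X_i\in\U$. Otherwise, say that $X_1\notin\U$, and choose a Left end $Y\in\U$ with $X_1\su_\U Y$. By induction, Left has a winning move from $G+Y+X_2+\cdots+X_k$. It leads to $Y+T$, where $T=G^L+X_2+\cdots+X_k$. Apply Lemma~\ref{lem:transfer} to $X_1\su_\U Y$ and $T$. Condition (i) concerns lists with no more entries outside $\U$, and with a smaller sum of birthdays. Condition (ii) concerns lists with fewer entries outside $\U$. So both hold by induction, and the move to $X_1+T$ wins. This proves the claim.

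By the claim and Lemma~\ref{lem:transfer}, if $G,H\in\U^+$ and $T$ is a sum of forms in $\U^+$, then
\begin{equation}\label{eq:mono}
G\su_\U H\quad\Longrightarrow\quad o(G+T)\ge o(H+T).
\end{equation}
A Left-end follower of a sum of two forms in $\U^+$ is a sum $X_1+X_2$ of Left ends in $\U^+$. Choose Left ends $Y_i\in\U$ with $X_i\su_\U Y_i$. Two applications of \eqref{eq:mono} give $X_1+X_2\su_\U Y_1+Y_2$. Right ends are symmetric. So $\U^+$ is a universe, and \eqref{eq:mono} shows that the two relations agree on it.

Finally, assume that $\bs 1\in\U$ and $\bs 1-\bs 1=_\U\bs 0$. By the Proviso, Left wins $Z-\bs 1$ playing second, for every Left end $Z\in\U$. Let $G\in\U^+$. By induction, each option of $G$ equals a form of $\U$ modulo $\U$. Substituting these forms gives a form $X$, and $X=_\U G$ by Theorem~\ref{thm:basic}. If $X$ is $\bs 0$ or is not an end, then $X\in\U$. Otherwise we may assume that $X$ is a non-zero Left end, with $X\su_\U Y$ for a Left end $Y\in\U$. Put
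\[X'=\cg{Y-\bs 1}{X^\cR}\in\U.\]
Then $X'$ is Left $\U$-strong, and its Left option has the Right option $Y\pr_\U X$. Theorem~\ref{thm:basic} gives $X'=_\U X$. So $X'=_\U G$, and hence $X'=_{\U^+}G$.
\end{proof}

The last step is an instance of reversibility through an end; compare \cite[Section 5]{Siegel} and \cite[Lemma 2.13]{HMM}.

\section{Maximal extensions}\label{sec:max}

\begin{problem}\label{prob:max}
Is every non-weak universe contained in a maximal one? Can its inequalities be kept?
\end{problem}

The new ends of $\U^+$ are harmless by themselves. Suppose, however, that Right is also given an end $F$ that defeats one Left $\U$-strong form $K\in\U$. We show that he can then use the new ends to exhaust an arbitrary summand $H$, and force Left to move to some $K^L+F$.

\begin{definition}
Fix a Left end $F$, and let $h\ge 0$. A form $A$ is \emph{$h$-losing} if Right wins $A+F+H$ playing first, for every $H\in\Omega$ with $b(H)\le h$.
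\end{definition}

\begin{lemma}\label{lem:lift}
Suppose that $C\in\U^+$ is Left $\U$-strong, is not a Left end, and has only $h$-losing Left options. Let $G\in\U$ with $G\pr_\Np-(\bs h+\bs 2)$. Then there is an $(h+1)$-losing form $G^\sharp\in\U^+$ such that $G^\sharp\su_\U G$, and $G^\sharp$ is a Left end if $G$ is.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the finite non-empty set of dicots $(F+H)^\circ$ with $b(H)\le h$. For the followers $A$ of $G$, define recursively
\[
A^\flat=\begin{cases}
\big\{\,C^\cL\ \big|\ (A^\cR)^\flat,\ \cg{A}{\bs 0}\,\big\}&\text{if $A$ is a Left end,}\\[2pt]
\big\{\,(A^\cL)^\flat\ \big|\ (A^\cR)^\flat,\ \cg{A}{\bs 0}\,\big\}&\text{otherwise,}
\end{cases}
\]
\[
A^\sharp=\big\{\,(A^\cL)^\sharp\ \big|\ (A^\cR)^\sharp,\ \cg{A^\flat}{\mathcal A}\,\big\}.
\]
No $A^\flat$ is an end, no $A^\sharp$ is a Right end, and $A^\sharp$ is a Left end exactly when $A$ is.

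By induction and Theorem~\ref{thm:basic}, we have $A^\flat\su_\U A$ and $A^\sharp\su_\U A$. Indeed, corresponding options match, and Left answers the extra Right option by moving to $A$ or to $A^\flat$ respectively. If $A$ is a Left end, then $A^\flat$ has the same Left options as $C$, so it is Left $\U$-strong. It follows, again by induction, that all $A^\flat$ and $A^\sharp$ lie in $\U^+$. It remains to prove that $G^\sharp$ is $(h+1)$-losing. Note that Left cannot move in $F$.

\medskip\noindent\emph{Claim 1.} Let $b(H)\le h$. If Right wins $A+H$ in normal play, playing first or second, then he wins $A^\flat+F+H$ in mis\`ere play, in the same role.

\smallskip
Right follows his normal-play strategy, using the corresponding options of the forms $B^\flat$. This always provides him with a move. Left always has a move too, since no $B^\flat$ is a Left end. Play is finite, so at some stage Left makes a move with no counterpart in $A+H$. Such a move leads to $C^L+F+H'$ with $b(H')\le h$. Right wins, because $C^L$ is $h$-losing.

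\medskip\noindent\emph{Claim 2.} Let $b(H)\le h+1$. Right wins $A^\sharp+F+H$ playing first in each of the following cases:
\begin{enumerate}[(a)]
\item $b(H)\le h$, and Right wins $A+H$ playing first in normal play;
\item $A+H^R\pr_\Np\bs 0$ for some $H^R$.
\end{enumerate}

Right moves to $\cg{A^\flat}{\mathcal A}+F+H$. If Left replies in $H$, he moves to $(F+H^L)^\circ+F+H^L$ and wins. Her only other move is to $A^\flat+F+H$. Now Claim~1 applies, at once in case (a), and after the move to $H^R$ in case (b).

\medskip
Let $b(H)\le h+1$. Then $G+H'\prec_\Np\bs 0$ for every follower $H'$ of $H$. So, by Claim~2, Right wins $G^\sharp+F+H$ playing first if $H=\bs 0$ or if $H$ has a Right option. Otherwise $H$ is a non-zero Right end. Right follows his normal-play winning strategy for $G+H$, using the corresponding options of the forms $B^\sharp$, until Left moves in $H$. This must happen, since he never runs out of moves and she has a move in $H$. Then it is his turn in some $A^\sharp+F+H^L$, and Claim~2(a) applies.
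\end{proof}

\begin{theorem}[All or Nothing]\label{thm:main}
Let $\U$ be a universe that is not all-small. Every universe $\V\supseteq\U^+$ is a conservative extension of $\U$ or is weak.
\end{theorem}

\begin{proof}
Suppose that $\V$ is not conservative. By Lemma~\ref{lem:crit}(b), there are a Left $\U$-strong form $K\in\U$ and a Left end $F\in\V$ such that Left loses $K+F$ playing first. Then $K$ is not a Left end, and all its Left options are $0$-losing.

For each $h$ we construct a form $C_h$ that satisfies the hypothesis of Lemma~\ref{lem:lift}. Put $C_0=K$. Given $C_h$, choose a Left end $Y_h\in\U$ such that $Y_h$ and all $K^L+Y_h$ are at most $-(\bs h+\bs 2)$ in normal play. This is possible because $\U$ is not all-small. Using the lemma with $C=C_h$, put
\[C_{h+1}=\big\{\,(K^\cL+Y_h)^\sharp\ \big|\ \bs 0\,\big\}\in\U^+.\]
Its Left options are $(h+1)$-losing. Let $X\in\U$ be a Left end. Since $K$ is Left $\U$-strong, Left wins some $K^L+Y_h+X$ playing second. Hence she wins $(K^L+Y_h)^\sharp+X$ playing second. So $C_{h+1}$ is Left $\U$-strong, as required.

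The lemma also gives an $(h+1)$-losing Left end $Y_h^\sharp\in\U^+$. Thus $Y_h^\sharp+F$ is a Left end of $\V$, and Right wins $Y_h^\sharp+F+H$ playing first whenever $b(H)\le h+1$. Therefore a form of birthday at most $h+2$ that has a Left option is not Left $\V$-strong. Since $h$ is arbitrary, $\V$ is weak by Lemma~\ref{lem:crit}(a).
\end{proof}

A non-weak universe has a Left strong form with Left options, but this form need not belong to the universe. The next lemma deals with that possibility.

\begin{lemma}\label{lem:inside}
Let $\U$ be neither weak nor all-small. Then $\U\subseteq\B$, or $\U$ contains a Left $\U$-strong form that is not a Left end.
\end{lemma}

\begin{proof}
Suppose that both alternatives fail. Let $P\in\U$ be a Left end of least birthday that is not blocked. Then $P$ has an option $P^R$ such that neither $P^R$ nor any $P^{RL}$ is a Left end.

We prove the following by induction on $h$. For every finite non-empty $\cJ\subset\U$, there is a Left end $X\in\U$ such that Right wins $H+J+X$ playing first, whenever $J\in\cJ$ and $b(H)\le h$. Taking $\cJ=\{\bs 0\}$ then shows that $\U$ is weak, a contradiction.

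For $h=0$, the statement says that $\cg{\cJ}{\bs 0}$ is not Left $\U$-strong, which we have assumed. For $h>0$, choose a Left end $Y\in\U$ with $J+P+Y\prec_\Np\bs 0$ for all $J\in\cJ$. Let $\cJ'$ be the set of followers of these sums, let $X'$ be the end given by $\cJ'$ and $h-1$, and put $X=P+Y+X'$. Right wins if, without touching $X'$, he gets a turn at which the component $H$ has birthday less than $h$.

If $H=\bs 0$, he has such a turn already. If $H$ has a Left option, he follows his normal-play winning strategy in $J+P+Y$ until Left moves in $H$. If $H$ is a non-zero Left end, he moves from $P$ to $P^R$. After Left's reply, that component still has a Left option. He now moves in $H$, and Left has to move again.
\end{proof}

\begin{theorem}[Maximal Extension]\label{thm:max}
Every universe that is neither weak nor all-small has a conservative extension that is maximal.
\end{theorem}

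\begin{proof}
Suppose first that the universe $\U$ contains a Left $\U$-strong form that is not a Left end. By Lemma~\ref{lem:crit}, no conservative extension of $\U$ is weak. The union of a chain of conservative extensions is a conservative extension. So, by Zorn's lemma, there is a conservative extension $\V$ of $\U$ that is not contained in a larger one. Theorem~\ref{thm:comp} gives $\V^+=\V$. A universe that strictly contains $\V$ is not conservative over $\U$, and hence not over $\V$. It is weak, by Theorem~\ref{thm:main} applied to $\V$. Thus $\V$ is maximal.

Otherwise, every extension of $\U$ is conservative by Lemma~\ref{lem:crit}(b), and $\U\subseteq\B$ by Lemma~\ref{lem:inside}. By Lemma~\ref{lem:firm}, the first case applies to $\B$, and it gives a maximal universe containing $\U$.
\end{proof}

\section{The classic universes}\label{sec:classic}

\begin{problem}
What are the maximal extensions of the dead-ending and blocking universes, and how many are there?
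\end{problem}

\subsection{Dead-ending universes}\label{sec:dead}

For these universes Zorn's lemma is not needed. The next lemma adapts the usual construction of distinguishing games \cite[Section 5]{Siegel}. The point is that one form serves for all $Y$ at once. For a dead end $G$, this is \cite[Lemma 4.5]{Siegel}.

\begin{lemma}\label{lem:test}
Let $\U$ be dead-ending and let $G\in\Omega$. There is a form $\tau(G)\in\U$ such that Left, playing first, loses $G+\tau(G)$ but wins $Y+\tau(G)$ for every Left end $Y\in\U$ with $G\not\su_\U Y$.
\end{lemma}

\begin{proof}
By induction on $G$, we construct a finite non-empty set $\cT(G)\subset\U$ such that
\begin{enumerate}[(i)]
\item Right wins $G+T$ playing first, for every $T\in\cT(G)$;
\item if $Y\in\U$ is a Left end and $G\not\su_\U Y$, then Left wins $Y+T$ playing second, for some $T\in\cT(G)$.
\end{enumerate}
Then $\tau(G)=\cg{\cT(G)}{\bs 0,(G^\cL)^\circ}$ has the required properties.

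If $\U\ne\D$, then $-\bs 1\in\U$, since it is a follower of every non-zero dead Left end; put $A=-\bs 1$. If $\U=\D$, put $A=\bs 0$. Let $\cT(G)$ consist of $\cg{\bs 0}{G^\circ}$, which satisfies (i), and the following forms.
\begin{itemize}
\item If $G$ is a Right end, include $\bs 0$, which satisfies (i). If $Y$ is not Right $\U$-strong, then it is a non-zero dead Left end, and Left wins it playing second.

\item If $G$ is not Left $\U$-strong, choose a Left end $X\in\U$ such that Left loses $G+X$ playing first, and include $T=\cg{A}{X}$. Right wins $G+T$ by moving to $G+X$. Left wins every $Y+T$ playing second. Namely, $Y+X$ is a Left end, and she answers $Y^R+T$, which can only occur if $\U\ne\D$, with $Y^R-\bs 1$.

\item For each $G^R$, include $T=\cg{\cT(G^R)}{\bs 0,\tau((G^R)^\cL)}$. Right wins $G+T$ by moving to $G^R+T$. A Left move in $T$ then loses by (i), and he answers $G^{RL}+T$ with $G^{RL}+\tau(G^{RL})$. Suppose that Maintenance for the pair $G,Y$ fails at this $G^R$. Then Left wins $Y+T$ playing second: she wins $Y^R+T$ playing first by (ii), she has no move in $Y+\bs 0$, and she wins $Y+\tau(G^{RL})$ playing first.
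\end{itemize}
Since $Y$ has no Left options, these three cases cover all the ways in which $G\su_\U Y$ can fail in Theorem~\ref{thm:basic}. So (ii) holds.
\end{proof}

\begin{theorem}\label{thm:dead}
Let $\U$ be dead-ending. Then $\U^+$ is the largest conservative extension of $\U$. If $\U\ne\D$, then $\U^+$ is maximal and $\U\simeq\U^+$.
\end{theorem}

\begin{proof}
An extension $\V\not\subseteq\U^+$ contains a Left end $X$ with $X\not\su_\U Y$ for every Left end $Y\in\U$. Then $\tau(X)$ is Left $\U$-strong but not Left $\V$-strong, so $\V$ is not conservative. If $\U\ne\D$, then $\bs 1\in\U\subseteq\B$. The remaining statements follow from Lemma~\ref{lem:firm} and Theorems~\ref{thm:comp} and~\ref{thm:main}.
\end{proof}

So every dead-ending universe other than $\D$ is maximal up to distinguishability. For example, $\E\simeq\E^+$, although $\B$ is a non-weak extension of $\E$ and $\E^+$ has no non-weak extension besides itself. Whether a universe can be enlarged depends on its forms, and not only on its values.

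The dicots show that the hypothesis on all-small universes cannot be dropped from Theorems~\ref{thm:main} and~\ref{thm:max}.

\begin{theorem}\label{thm:dicot}
There is a universe $\V\supseteq\D^+$ that is neither weak nor conservative over $\D$. No conservative extension of $\D$ is maximal.
\end{theorem}

\begin{proof}
Recall that the second player wins a mis\`ere Nim position with a heap of size two if and only if its nim-sum is zero. Put $Q=\cg{*2+*2}{*}$ and $F=\cg{\emptyset}{Q}$, and let $\V=\overline{\D^+\cup\{F\}}$.

The form $\cg{*}{*}$ is Left $\D$-strong. However, Right wins $*+F$ by moving to $*+Q$. If Left replies with $*+*2+*2$, the nim-sum is not zero, and if she replies with $Q$, he moves to $*$. So $\V$ is not conservative.

We show that $*2$ is Left $\V$-strong. By Observation~\ref{obs:ends}, a Left end of $\V$ has the form $X+k\cdot F$ with $X\su_\D\bs 0$. If $k=0$, Left wins by moving from $*2$ to $*$. If $k>0$, she moves from $*2$ to $\bs 0$, and then answers locally. By Maintenance, she can keep the first component at least $\bs 0$ modulo $\D$. She answers $Q$ with $*2+*2$, and she keeps the nim-sum of the resulting heaps zero. Right has a move as long as a copy of $F$ remains. After her answer in the last copy, the heaps have nim-sum zero and one has size two. So she wins playing second.

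Thus $\V$ is not weak. By Theorem~\ref{thm:dead}, it strictly contains every conservative extension of $\D$.
\end{proof}

\subsection{The blocking universe}\label{sec:block}

For the blocking universe, the collapse occurs without first passing to the completion. It is caused by a single form.

\begin{definition}
Let $\omega=\cg{\emptyset}{\bs 0,\bs 1}$ and $\W=\overline{\{\omega\}}$. A form $G$ is \emph{Left-safe} if $G\su_\W n\cdot\omega$ for some $n$, and it is \emph{Right-safe} if $-G$ is Left-safe.
\end{definition}

We have $\bs 1\in\W\subseteq\B$. The form $-\omega$ is firm, so $\omega$ is Right $\W$-strong. Theorem~\ref{thm:basic} gives
\[\bs 0\su_\W\omega\qquad\text{and}\qquad-\bs 1\su_\W\omega.\]
Hence the forms $n\cdot\omega$ decrease with $n$, and they are all Right $\W$-strong. Every Left end of $\W$ is a sum of copies of $\omega$ and $-\bs 1$, so it is Left-safe. It follows that a form lies in $\W^+$ if and only if its Left-end followers are Left-safe and its Right-end followers are Right-safe.

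\begin{lemma}\label{lem:safe}
\begin{enumerate}[(a)]
\item A form $G$ is Left-safe if and only if it is Left $\W$-strong and every $G^R$ is Left-safe or has a Left-safe Left option.
\item A form in $\W^+$ is Left $\W$-strong if and only if it is firm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Right options of $(n+1)\cdot\omega$ are $n\cdot\omega$ and $n\cdot\omega+\bs 1$. If the stated conditions hold, then Theorem~\ref{thm:basic} gives $G\su_\W(n+1)\cdot\omega$ for large $n$. For the converse, by the same theorem, it suffices to show that a form $H\su_\W m\cdot\omega+\bs 1$ is Left-safe or has a Left-safe Left option. Apply Maintenance to the Left option $m\cdot\omega$. Either some $H^L\su_\W m\cdot\omega$, or $m>0$ and $H$ is at least $(m-1)\cdot\omega$ or $(m-1)\cdot\omega+\bs 1$. We finish by induction on $m$.

(b) Firm forms are Left $\W$-strong by Lemma~\ref{lem:firm}. Suppose that $G\in\W^+$ is not firm, and let Left start in $G+b(G)\cdot\omega$. Using moves from $\omega$ to $\bs 0$ as passes, Right gets a turn in some $Z+m\cdot\omega$, where $Z\in\W^+$ is a Right end. By Theorem~\ref{thm:comp}, $o(Z+m\cdot\omega)\le o(Z)$, so he wins.
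\end{proof}

\begin{theorem}\label{thm:block}
Let $\V$ be a universe containing $\omega$.
\begin{enumerate}[(a)]
\item If $\V\subseteq\W^+$, then $\V$ is a non-weak conservative extension of $\W$, and $\W\simeq\V$. This applies to $\B$, so $\V$ and $\B$ have the same values, in the same order.
\item If $\V\not\subseteq\W^+$, then $\V$ is weak.
\end{enumerate}
In particular, $\W^+$ is the only maximal universe containing $\omega$, and every proper extension of $\B$ is weak.
\end{theorem}

\begin{proof}
The first sentence of (a) follows from Lemma~\ref{lem:firm} and Theorem~\ref{thm:comp}. Since $\B$ is not weak, (b) will give $\B\subseteq\W^+$. Since $\W\subseteq\B$, the last statements follow as well. It remains to prove (b).

Take $P\in\V\setminus\W^+$ of least birthday. Its options lie in $\W^+$, so, after conjugating if necessary, $P$ is a Left end that is not Left-safe. We first give a strategy for Right, playing first in $P$, under which
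\begin{quote}
Left always has a move, Right passes at least once, and afterwards he gets a turn at a Right end.
\end{quote}
Suppose that the position on his turn is Left $\W$-strong but not Left-safe, as it is initially. By Lemma~\ref{lem:safe}(a), he can move to a form that is not Left-safe and has no Left-safe Left option. This form lies in $\W^+$, so it is not a Left end. He repeats this until the position on his turn is not Left $\W$-strong, and hence not firm. Then he passes, and follows his winning strategy for passing play. The Right end that he reaches lies in $\W^+$, so it is Right-safe.

Fix $h\ge1$, let $N=h+h\,b(P)+1$, and put $X=h\cdot P+N\cdot\omega$. This is a Left end of $\V$. By Lemma~\ref{lem:crit}(a), it suffices to show that Right wins $H+X$ playing first whenever $b(H)\le h$. We keep the name $H$ for the current position of the first component.

For Right, to \emph{pass} now means to move from a copy of $\omega$ to $\bs 0$. He plays the copies of $P$ one at a time, and calls a copy \emph{spent} when the above strategy has ended in it. If Left moves in a spent copy, he makes it Right-safe again by a move, or passes if it is still Right-safe. This is possible by the mirror image of Lemma~\ref{lem:safe}(a). Subject to this rule, he plays $h$ rounds, each in two stages.
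\begin{enumerate}
\item If $H$ is a non-zero Right end, he passes, and then answers Left's moves in spent copies until she moves in $H$.
\item He follows the above strategy in a new copy of $P$. He answers any Left move in $H$ with a pass. The first time that the strategy for $P$ prescribes a pass, he moves in $H$ instead, if he can.
\end{enumerate}
Left always has a move: in $H$ during the first stage, and in the new copy of $P$ during the second. She makes at most $h+h\,b(P)$ moves in these rounds, so there are enough copies of $\omega$. If $H\ne\bs 0$ when a round starts, then one of the players moves in $H$ during that round.

Hence, after $h$ rounds, it is Right's turn in $Z_1+\cdots+Z_h+m\cdot\omega$, where the $Z_i\in\W^+$ are Right-safe. By Theorem~\ref{thm:comp}, this sum is at most a Right end $n\cdot(-\omega)$ modulo $\W^+$. So Right wins.
\end{proof}

\begin{corollary}
There is an algorithm that decides, for a finite set $S$ of forms, whether $\overline{\B\cup S}$ is weak.
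\end{corollary}

\begin{proof}
This universe is weak exactly when $S\not\subseteq\W^+$. Examine the ends among the followers of $S$ by increasing birthday, and stop at the first Left end that is not Left-safe or Right end that is not Right-safe. The options of an end under examination lie in $\W^+$. So Lemma~\ref{lem:safe} reduces its safety to the firmness of its followers, which is a finite computation.
\end{proof}

\begin{observation}
Davies and Yadav \cite{DY} prove that a weak universe has no non-zero invertible element, and they leave the converse open. By Theorem~\ref{thm:block}, the converse holds for universes containing $\omega$, since $\bs 1$ is invertible in case (a).
\end{observation}

\subsection{Absolute universes between $\E$ and $\B$}\label{sec:many}

Exactly one maximal universe contains $\B$. The situation for $\E$ is very different.

\begin{definition}
For $n\ge1$, let $I_n=\{3\}\cup\{4,6,\ldots,2n+4\}\cup\{2n+5\}$. For $1\le t\le 2n+5$, define a dead Left end $D_n^t$ and a dicot $A_n^t$ as follows.
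\begin{itemize}
\item The Right options of $D_n^t$ are $D_n^{t+1}$ if $t<2n+5$, and $\bs 0$ if $t\in I_n$.
\item The Left options of $A_n^t$ are $A_n^{t+1}$ if $t<2n+5$, and $*$ if $t\in I_n$. Its only Right option is $\bs 0$.
\end{itemize}
Put $F_n=\cg{\emptyset}{\bs 1,D_n^1}$ and $K_n=\cg{\bs 0,A_n^1}{\bs 0}$. For a set $S$ of positive integers, let $\U_S=\overline{\E\cup\{F_m:m\in S\}}$.
\end{definition}

Each $F_m$ lies in $\B$, so $\E\subseteq\U_S\subseteq\B$. The only pairs of consecutive integers in $I_n$ are $3,4$ and $2n+4,2n+5$. Hence a translate of $I_n$ is contained in $I_m$ only if $m=n$.

\begin{lemma}\label{lem:many}
The dicot $K_n$ is Left $\U_S$-strong if and only if $n\notin S$.
\end{lemma}

\begin{proof}
Left loses $K_n+F_n$ playing first. If she moves to $F_n$, Right moves to $\bs 1$. Otherwise he answers each move to $A_n^t$ with the move to $D_n^t$. When she moves from $A_n^t$ to $*$, we have $t\in I_n$, and he wins by moving from $D_n^t$ to $\bs 0$. This settles the case $n\in S$.

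Let $n\notin S$. A Left end $X\in\U_S$ is a sum of forms $F_m$, with $m\in S$, and a dead Left end, which we call its \emph{dead part}. In $K_n+X$, Left answers every move from an $F_m$ to $\bs 1$ by moving from $\bs 1$ to $\bs 0$. So the second component is always a Left end on Right's turn, and he loses at once if he moves in the first. Call his other moves \emph{passes}. A pass is a move in the dead part, or it adds a summand $D_m^1$ to the dead part. If Left moves the first component to $\bs 0$ while the dead part is non-zero, she wins, because Right must eventually pass.

Thus we may assume that the dead part is initially $\bs 0$. Left moves to $A_n^1,A_n^2,\ldots$, advancing once after each pass, so that after $t$ passes she is to move in $A_n^t$. Suppose that, at some time $t\in I_n$, the dead part does not have $\bs 0$ as a Right option. Then she moves to $*$. The dead part is non-zero after the next pass, and she wins by moving to $\bs 0$.

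Suppose instead that this never happens. Then, at each time $t\in I_n$, the dead part has exactly one non-zero summand, some $D_m^s$ with $m\in S$ and $s\in I_m$. Here $s\ge 3$ is the number of passes made in that summand. Successive elements of $I_n$ differ by at most two, so a summand created between two such times would still be non-zero, with $s\le2$, at the later one. Hence no summand is created between them, and all these passes are made in the same summand. So $m$ and $s-t$ are constant, and a translate of $I_n$ lies in $I_m$. This gives $n=m\in S$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:many}
The universes between $\E$ and $\B$ induce $2^{\aleph_0}$ different orders on the dicots. There are exactly $2^{\aleph_0}$ maximal universes containing $\E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:many} and Theorem~\ref{thm:basic}, the inequality $\cg{K_n^\cL}{*}\su\bs 0$ between dicots holds modulo $\U_S$ if and only if $n\notin S$. Each $\U_S$ contains $\bs 1$, and it is not weak by Lemma~\ref{lem:firm}. By Theorem~\ref{thm:max}, it has a conservative extension that is maximal. These extensions induce different orders on the dicots, so they are distinct. There cannot be more than $2^{\aleph_0}$, since $\Omega$ is countable.
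\end{proof}

We do not know the answers to the following two questions.

\begin{problem}
Is the extension in Theorem~\ref{thm:max} unique whenever $\U$ contains a Left $\U$-strong form that is not a Left end? Is every non-weak all-small universe contained in some maximal universe, not necessarily as a conservative extension?
\end{problem}

\end{document}
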